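\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\OPT}{\mathbf{OPT}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Non-Monotone Submodular Maximization over $p$-Systems:\\ An Approximation Ratio Below $p+2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Roth, Schoenebeck and Talwar showed how to maximize a non-negative submodular function over a $p$-independence system within a factor $(1+\alpha)(p+2+1/p)$, where $\alpha\ge2$ is the ratio for the unconstrained problem. Later work reduced the factor to $p+O(\sqrt p)$, and recently to $p+O(\log p)$. Even for the subclass of $p$-extendible systems, the best ratio has been $p+2+1/p$ since 2017.

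We give a randomized polynomial-time algorithm with ratio $p+2-c$ on every $p$-system, for an absolute constant $c>0$ and all sufficiently large $p$. We first identify the structure of the instances on which two greedy algorithms lose the full additive~$2$. We then show that on these instances, randomly timed exchanges recover a constant.
\end{abstract}

\section{Introduction}

We study the maximization of a non-negative, possibly non-monotone, submodular function $f$ over a $p$-independence system on $n$ elements. The function and the system are given by oracles. Gupta, Roth, Schoenebeck and Talwar~\cite{GRST} gave the first algorithm for this problem, with ratio $(1+\alpha)(p+2+1/p)$. This is about $3p$ for the best possible $\alpha$. We prove the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $p_0$, and a randomized algorithm running in time $\mathrm{poly}(n)$, with the following guarantee. Given a $p$-system with $p\ge p_0$ and a non-negative submodular function $f$, with high probability it returns an independent set $S$ with $f(S)\ge\OPT/(p+2-c)$.
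\end{theorem}

For large $p$, this improves two bounds.
\begin{itemize}
\item For general $p$-systems, the best ratio in the literature is $p+(1+o(1))\ln p$, due to Aggarwal~\cite{Agg}.
\item For $p$-extendible systems, which are a special case, the best ratio is $(p+1)^2/p=p+2+1/p$, due to Feldman, Harshaw and Karbasi~\cite{FHK17,FHK23}. We go below it without using any exchange property.
\end{itemize}

No ratio below $p+\frac12$ is possible with polynomially many queries~\cite{FHK23}, so what remains at issue is the additive constant. Our proof gives a very small $c$ and a very large $p_0$, and we do not compute them. We claim no improvement for small $p$. The running time is a polynomial of large degree, although the degree does not depend on $p$. Finding the optimal additive constant remains open.

\subsection{Our Main Ideas}

Scale $f$ so that $\OPT\approx p^2$. A ratio of $p+2$ then corresponds to a value of about $p-2$. One unit is lost because the solution $S$ may duplicate value present in the optimum $C^*$, as in the monotone case. The other is lost because $f(S\cup C^*)$ may be smaller than $f(C^*)$.

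We keep a fractional guess for $C^*$, and correct it whenever it violates an inequality that $C^*$ must satisfy. Given the guess, greedy on a smoothed function obtains $p-2$ (Section~\ref{sec:smooth}). If it obtains little more, the elements split into \emph{heads} and \emph{tails} (Section~\ref{sec:model}). The tails carry nearly all the value, and nearly all the loss in marginal values comes from interaction between the two classes. A useful example is a sum of stars, in which choosing the center (a head) cancels the value of its many leaves (tails).

In such an instance the usual analysis pays for each interaction twice, once at each end. A greedy algorithm with lookahead avoids part of this charge, unless the interactions are rare and strong conflicts between pairs of similar value (Sections~\ref{sec:look} and~\ref{sec:graph}). In that case we try, at a random later time, to replace a chosen tail by a conflicting head (Section~\ref{sec:swap}). If the head can be added, we gain from the exchange. If it cannot, the solution blocks more of the optimum than the usual analysis assumes, and so the solution must be larger.

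\subsection{Related Work}

\emph{Independence Systems.} For monotone functions, greedy has ratio $p+1$~\cite{FNW}. For non-monotone functions, the ratio of~\cite{GRST} was reduced to about $2p$ by Mirzasoleiman et al.~\cite{MBK}, to $p+O(\sqrt p)$ by Feldman et al.~\cite{FHK17,FHK23}, and to $(1+\sqrt p)^2$ by Han et al.~\cite{Han}. The algorithm of~\cite{Agg} needs only one pass in random order.

\medskip\emph{More Structured Constraints.} Local search gives better ratios for intersections of $p$ matroids~\cite{LSV}, where even the leading coefficient can be improved~\cite{FW26}. Aggarwal~\cite{Agg} obtains ratios below $p+2$ for matroid parity and exchange systems. These results use exchange properties that general $p$-systems lack.

\medskip\emph{Techniques.} Buchbinder, Naor and Wajc~\cite{BNW} use an approximate-or-separate scheme for monotone submodular maximization. Our outer loop is of this kind, with the update rule of Zinkevich~\cite{Zin}. The differential inequality in Section~\ref{sec:smooth} follows the Poisson argument of Calinescu et al.~\cite{CCPV} and the measured continuous greedy algorithm~\cite{FNS}. Optimizing an auxiliary function in place of $f$ is familiar from Filmus and Ward~\cite{FW14}; our choice comes from Stein's identity for the exponential distribution. Revealing a sample only as greedy reaches it is the device used in~\cite{FHK17}. The star example resembles the hard instances of Oveis Gharan and Vondr\'ak~\cite{OV}.

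\subsection{Preliminaries}

The ground set is $\Omega$, and $f_A(e)=f(A+e)-f(A)$. For a vector $v$ we write $v(A)=\sum_{e\in A}v_e$. For a random set $A$, let $\|A\|=\max_e\Pr[e\in A]$.

\begin{proposition}[{\cite[Lemma 2.2]{BFNS}}]\label{prop:sample}
If $g$ is non-negative and submodular and $A$ is any random set, then $\E g(A)\ge(1-\|A\|)g(\emptyset)$.
\end{proposition}

\noindent\textbf{Independence Systems.} A non-empty down-closed family $\I$ is a \emph{$p$-system} if, within every subset of $\Omega$, the sizes of any two maximal independent sets differ by a factor of at most $p$. We assume that all singletons are independent. We also assume $2\le p\le n$, as the best set of size at most one is an $n$-approximation. By trying polynomially many scalings, we may assume $p^2\le\OPT=f(C^*)\le p^2+1$. All values of $f$ are then at most $2np^2$. It suffices to find a set of value $p-2+\Omega(1)$.

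\medskip\noindent\textbf{Guesses.} A \emph{guess} is a vector $z\in[0,1]^\Omega$. We put
\[
\zeta=z/p,\qquad \av{v}_B=\sum_{e\in B}\zeta_ev_e,\qquad \av v=\av v_\Omega .
\]
An affine inequality in $z$ is \emph{valid} if it holds at the indicator vector of $C^*$. For $S\in\I$, let $\spn(S)=S\cup\{e:S+e\notin\I\}$, and call its elements \emph{blocked}. Since $S$ is maximal in $\spn(S)$, the inequality $\zeta(\spn(S))\le|S|$ is valid.

Until Section~\ref{sec:search}, we fix $z$ and assume that it satisfies every valid inequality we invoke. We also treat expectations as exactly computable. That section removes both assumptions.

\medskip\noindent\textbf{Samples.} A \emph{sample} is a random set whose elements are included independently. Let $\nu_e=\zeta_e/(1-\zeta_e)\le1/(p-1)$. The sample $R_B(x)$ of \emph{rate} $x$ contains each $e\in B$ with probability $1-\rme^{-x\nu_e}$, and $R(x)=R_\Omega(x)$. This probability is at most $2x\zeta_e$, is at least $x\zeta_e$ if $x\le1$, and is $(1+O_x(1/p))x\zeta_e$. Rates add under independent unions. Samples are independent unless we say otherwise.

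\medskip\noindent\textbf{The Threshold Process.} All our algorithms start from $S=\emptyset$ and lower a \emph{time} $\theta$ continuously from $\infty$ to $0$. Each element has a \emph{score}, which may change during the run. Whenever an unblocked element that has never been in $S$ has score at least $\theta$, it is \emph{picked}, that is, added to $S$. Let $S_\theta$ be the solution after all actions at time $\theta$. Let $\theta_e$ be the time at which $e$ is picked, and let $b_e$ be the total length of time for which $e$ is blocked. Then
\begin{equation}\label{eq:greedy}
\sum_{e\text{ picked}}\theta_e=\int_0^\infty|S_\theta|\,d\theta\ \ge\ \av b .
\end{equation}
This remains true if we also make exchanges that preserve $|S|$. Without exchanges, $b_e$ is the time at which $e$ becomes blocked, or $0$ if it never does. If $e$ never enters $S$ and its score is always at least $s$, then $b_e\ge s$.

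\section{Submodular Maximization with a Fractional Guess}\label{sec:smooth}

We begin with the algorithm that reaches $p-2$. Let
\[
\tilde f(A)=\int_0^\infty\rme^{-x}\,\E f(A\cup R(x))\,dx ,
\]
which is submodular. \textsc{Smooth-Greedy} is the threshold process with scores $\tilde f_S(e)/(1-\zeta_e)$.

\begin{lemma}\label{lem:stein}
\textsc{Smooth-Greedy} returns a set $S$ with $f(S)\ge\tilde f(\emptyset)$.
\end{lemma}
\begin{proof}
Scores only decrease, and $b_e=\theta_e$ for $e\in S$. By~\eqref{eq:greedy},
\[
\tilde f(S)-\tilde f(\emptyset)\ge\sum_{e\in S}(1-\zeta_e)b_e\ge\sum_{e\notin S}\zeta_eb_e\ge\sum_e\nu_e\tilde f_S(e).
\]
The derivative of $\E f(S\cup R(x))$ is $\sum_e\nu_e\E f_{S\cup R(x)}(e)$. Integration by parts therefore shows that the last sum equals $\tilde f(S)-f(S)$.
\end{proof}

Put $\varphi(x)=\E f(R(x))$ and $m_e(x)=\E f_{R(x)}(e)$. Let $m^+$ and $m^-$ be the positive and negative parts of $m$.

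\begin{lemma}\label{lem:tight}
We have $f(S)\ge p-2$. If $f(S)\le p-2+c_0$, then
\[
\varphi(x)/p=x+o(1),\quad \av{m(x)}=p-2x+o(1),\quad \av{m^-(x)}\le x+o(1),\quad \sum_e\zeta_e^2m_e^+(x)=o(1).
\]
The errors tend to zero as $c_0\to0$ and $p\to\infty$, uniformly over instances and over $x$ in compact subsets of $(0,\infty)$.
\end{lemma}
\begin{proof}
For all sets $A$ and $B$, submodularity gives $f(A)+\sum_{e\in C^*\cap B}f_A(e)\ge f(A\cup(C^*\cap B))$. Take $A=R(x)$, first with $B=\Omega$ and then with $B=\{e:m_e(x)<0\}$. Proposition~\ref{prop:sample} and non-negativity give the valid inequalities
\begin{equation}\label{eq:valid}
\varphi/p+\av m\ge p\,\rme^{-x/(p-1)},\qquad \av{m^-}\le\varphi/p .
\end{equation}
Let $s(x)\ge0$ be the slack in the first inequality plus $\sum_e\zeta_e^2m_e^+$. Since $\zeta_e+\zeta_e^2\le\nu_e\le\frac p{p-1}\zeta_e$,
\begin{equation}\label{eq:ode}
\varphi'=\sum_e\nu_em_e\ \ge\ p\,\rme^{-x/(p-1)}-\frac{\varphi}{p-1}+s .
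\end{equation}
Integrating against $\rme^{-x}$ gives $\tilde f(\emptyset)\ge\frac{p-1}p\big(p-1+\int\rme^{-x}s\big)\ge p-2+\frac12\int\rme^{-x}s$.

Now suppose $f(S)\le p-2+c_0$, so that $\int\rme^{-x}s\le2c_0$. By~\eqref{eq:ode}, the function $\rme^{x/(p-1)}\varphi(x)-px$ is non-negative and non-decreasing. Its integral against $\rme^{-xp/(p-1)}$ is $\tilde f(\emptyset)-(p-1)^2/p\le c_0$. This proves the first estimate. With~\eqref{eq:valid}, it gives the third estimate and the lower bound in the second.

Each $m_e(x)$ is $\rme^{-x\nu_e}$ times a non-increasing function. Thus $m_e^+$ is non-increasing and $\rme^{x/(p-1)}m_e^-$ is non-decreasing. As $\av{m^-}$ is bounded, $\av m$ is non-increasing up to $o(1)$. Some $x'\in[x-\sqrt{c_0},x]$ has $s(x')\le2\rme^x\sqrt{c_0}$. Comparing $x$ with $x'$ gives the remaining bounds.
\end{proof}

\section{The Structure of Nearly Tight Instances}\label{sec:model}

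We now collect what can be assumed when \textsc{Smooth-Greedy} obtains little more than $p-2$. The letters $h$ and $t$ will always range over heads and tails, respectively.

\begin{definition}\label{def:model}
An \emph{$\eps$-model} consists of a function $g(A)=\E f(A\cup B)$ for some sample $B$, weights $w_e\ge\max\{0,g_\emptyset(e)\}$, a partition of $\Omega$ into heads $H$ and tails $T$, and positive prices $d\ge d'\ge w/p$. Define
\[
\Delta(A)=w(A)-g(A)+g(\emptyset),\qquad Y_e(A)=w_e-g_{A-e}(e),
\]
and let $\bar Y_t=Y_t$ and $\bar Y_h(A)=\E Y_h(A\cup R_H(1/\eps))$. We require $p\ge\eps^{-2}$ and the following.
\begin{itemize}
\item[(M1)] $\av w\ge p-\eps$ and $\av w_H\le\eps p$.
\item[(M2)] Each of $\av d_H$, $\av d_T$ and $\av{d'}$ is at most $1+\eps$.
\item[(M3)] For sets $A\subseteq\Omega$,
\[
\av w_A+\sum_{e\notin A}\zeta_e\bar Y_e(A)\le\eps+d(A),\qquad
\av w_A+\sum_{h\notin A}\zeta_h\bar Y_h(A)\le\eps+d'(A).
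\]
\item[(M4)] $\sum_e\zeta_e\E Y_e(R(x))\ge2x-\eps$ for $0\le x\le1/\eps$.
\end{itemize}
We need (M3) only in expectation, and only for the random sets to which we apply it below. Section~\ref{sec:search} explains how these instances are enforced.
\end{definition}

We call $Y_e(A)$ the \emph{damage} done to $e$ by $A$. It is non-negative, non-decreasing in $A$, and unaffected by whether $e\in A$. For $e\notin A$ it equals $\Delta(A+e)-\Delta(A)$. Submodularity and non-negativity of $f$ give $f(S)\ge w(S)-\Delta(S)$. Conditions (M1) and (M2) give $\av{d-w/p}_T\le3\eps$.

Let $F$ be a sample with inclusion probabilities $q_e$. Adding its elements one at a time gives
\begin{equation}\label{eq:sandwich}
\sum_{e\notin S}q_eY_e(S)\le\E\Delta(S\cup F)-\Delta(S)\le\sum_{e\notin S}q_e\E Y_e(S\cup F).
\end{equation}
Averaging (M3) over $A=S\cup F$ gives
\begin{equation}\label{eq:fresh}
\av w_S+\sum_{e\notin S}\zeta_e(1-q_e)\E\bar Y_e(S\cup F)\le\eps+d(S)+\E d(F),
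\end{equation}
and likewise with the sum over heads and with $d'$.

\subsection{Constructing a Model}

Fix a small $u>0$. Let
\[
g(A)=\E f(A\cup R(u)),\qquad w=m^+(u),\qquad H=\{e:z_e>u\},\qquad Z=R_H(1/u).
\]
Write $D_B(A)=\sum_{e\in B}\zeta_e(w_e-g_A(e))$, whose terms are non-negative. Call vectors $\pi,\pi'\ge0$ \emph{admissible} if $\pi(\Omega)\le p$ and $\pi'(\Omega)\le up$. For a random set $A$ independent of $Z$, consider
\begin{align}
\E[D_T(A)+D_H(A\cup Z)]&\le2u+(1+u)\E w(A)/p+\E\pi(A),\label{eq:B1}\\
\E D_H(A\cup Z)&\le2u+\E w(A)/p+\E\pi'(A).\label{eq:B2}
\end{align}
Define $d'_e=(1+u)^2(w_e/p+\pi'_e)+\zeta_ew_e+u/n$ and $d=d'+(1+u)\pi$.

\begin{lemma}\label{lem:model}
Suppose \textsc{Smooth-Greedy} obtains at most $p-2+c_0$, where $c_0$ and $1/p$ are sufficiently small in terms of $u$.
\begin{itemize}
\item[(a)] For admissible $\pi,\pi'$, conditions (M1), (M2) and (M4) hold with $\eps=O(u)$. Condition (M3) holds in expectation for every $A$ satisfying~\eqref{eq:B1} and~\eqref{eq:B2}.
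\item[(b)] If $A$ violates~\eqref{eq:B1} for all admissible $\pi$, or violates~\eqref{eq:B2} for all admissible $\pi'$, then $A$ yields a valid inequality that $z$ violates by at least the same margin.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma~\ref{lem:tight}, we have $g(\emptyset)/p=u+o(1)$, $p-2u-o(1)\le\av w\le p-u+o(1)$, and $\sum_e\zeta_e^2w_e=o(1)$. The last estimate gives $\av w_H=o(p)$. This proves (M1). Condition (M2) follows because $\zeta_h\le1/p$ and $\zeta_t\le u/p$. For (M4),
\[
\sum_e\zeta_e\E Y_e(R(x))\ge\av w-\av{m(x+u)}-2x\sum_e\zeta_e^2w_e\ge2x-o(1).
\]
For (M3), the sums over elements outside $A$ are, in expectation, at most $(1-\|Z\|)^{-1}\le1+u$ times the left sides of~\eqref{eq:B1} and~\eqref{eq:B2}. The term $\zeta_ew_e$ in the prices pays for $\av w_A$.

(b) Proposition~\ref{prop:sample} gives $g(C^*)\ge v:=(1-\frac u{p-1})p^2$. Hold $g,w,H$ and the laws of $A,Z$ fixed, and put
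\[
\Lambda(z)=\E\Big[g(A\cup Z)+\sum_hz_hg_{A\cup Z}(h)\Big].
\]
Let $C^*_H=C^*\cap H$. At the indicator of $C^*$, we have $\Lambda\ge\E g(C_H^*\cup A\cup Z)$. We claim that the following are valid:
\begin{align*}
\Lambda(z)+\E\sum_tz_tg_A(t)+\|Z\|\Big(g(\emptyset)+\E w(A)+\sum_hz_hw_h\Big)&\ge(1-\|A\|)v,\\
\Lambda(z)&\ge(1-\|A\cup Z\|)\Big(v-\sum_tz_tw_t\Big).
\end{align*}
For the first, we have $(1-\|A\|)v\le\E g(C^*\cup A)\le\E[g(C_H^*\cup A)+\sum_{t\in C^*}g_A(t)]$. Proposition~\ref{prop:sample}, applied to $Z$, gives
\[
g(C_H^*\cup A)\le\E_Zg(C_H^*\cup A\cup Z)+\|Z\|\,g(C_H^*\cup A),
\]
and $g(C_H^*\cup A)\le g(\emptyset)+w(A)+w(C_H^*)$. For the second, apply the proposition to $A\cup Z$ and use $g(C_H^*)\ge v-w(C^*\cap T)$.

Now divide both inequalities by $p$. Use $g(A\cup Z)\le g(\emptyset)+w(A)+w(Z)$, $\av w-v/p\le o(1)$, $\av w_H=o(p)$ and $\|Z\|\le2/(up)$. The first inequality implies~\eqref{eq:B1} with $p\|A\|$ in place of $\E\pi(A)$. The second implies~\eqref{eq:B2} with $up\|A\|$ in place of $\E\pi'(A)$. These are the maxima of the two terms over admissible vectors.
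\end{proof}

\subsection{Properties of Models}

From now on, $o(1)$ refers to $\eps\to0$ with the other parameters fixed. The first lemma says that prices also measure the damage an element receives.

\begin{lemma}\label{lem:price}
In an $\eps$-model, uniformly for bounded $x$,
\[
\sum_e\zeta_e\,\big|\E Y_e(R(x))-xd_e\big|=o(1).
\]
Moreover, $\av d_H\ge1-o(1)$, $\E\Delta(R_H(x))=o(1)$ and $\E\Delta(R_T(1))=o(1)$.
\end{lemma}
\begin{proof}
Let $B=\{e:\E Y_e(R(x))>xd_e\}$, $s=\sqrt\eps$ and $F=R_B(s)$. By~\eqref{eq:sandwich} and~\eqref{eq:fresh}, $\E\Delta(F)=O(\eps)$. For any set $A$,
\[
\frac d{dy}\E\Delta(A\cup R(y))=\E\sum_{e\notin A\cup R(y)}\nu_eY_e(A\cup R(y)).
\]
Integrate this with $A=\emptyset$ using (M4), and with $A=F$ using (M3). We obtain
\[
\E\Delta(R(x))\ge x^2-O_x(\eps),\qquad \E\Delta(F\cup R(x))\le x^2+xs\av d_B+O_x(\eps).
\]
By~\eqref{eq:sandwich}, the second expectation exceeds the first by at least $(1-O_x(1/p))\,s\sum_{e\in B}\zeta_e\E Y_e(R(x))$. So the positive terms of $\sum_e\zeta_e(\E Y_e(R(x))-xd_e)$ total $O_x(\sqrt\eps)$. The whole sum is at least $-O_x(\eps)$ by (M2) and (M4). This proves the first claim.

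Conditions (M3) and (M4) at $R(1)$ give $\av d\ge2-O(\eps)$, and so $\av d_H\ge1-O(\eps)$. Condition (M3) at $\emptyset$ and~\eqref{eq:sandwich} give $\E\Delta(R_H(x))\le2x\eps$. Finally, apply~\eqref{eq:fresh} with $S=\emptyset$ and the sample $R_T(1)$. The right side is at most $1+o(1)$, and by the first claim the heads alone contribute at least $1-o(1)$. The tails therefore contribute $o(1)$, and~\eqref{eq:sandwich} applies.
\end{proof}

\begin{lemma}\label{lem:rebase}
Let $\eta\ge\eps$ be small, and let $B=R_H(x)\cup R_T(y)$ with $x,y\le\eta$. Replacing $g$ by $\E g(\,\cdot\cup B)$ turns an $\eps$-model into a $4\eta$-model.
\end{lemma}
\begin{proof}
With $q_e=\Pr[e\in B]$, the new damage is $(1-q_e)\E Y_e(A\cup B)+q_ew_e$. This gives (M4). The new left sides of (M3) at $A$ are at most the expectations of the old ones at $A\cup B$, and $\E d(B)\le3\eta$.
\end{proof}

The next lemma moves estimates between the two ends of an interaction. For an ordered set $A$, we write $A_{<e}$ and $A_{>e}$ for its parts before and after $e$.

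\begin{lemma}\label{lem:order}
Let $A,B,Z$ be disjoint, and fix a linear order on $A\cup Z$. Define
\[
\Xi(A)=\sum_{e\in Z}\big[Y_e(A\cup Z_{<e})-Y_e(A_{<e}\cup Z_{<e})\big].
\]
\begin{itemize}
\item[(a)] $\Xi(A)+\Delta(A)=\sum_{e\in A}Y_e(A_{<e}\cup Z_{<e})$. In particular, $\Xi(A')\le\Xi(A)+\Delta(A)$ for $A'\subseteq A$.
\item[(b)] $\sum_{e\in Z}Y_e(B\cup A_{<e})\le\Delta(B\cup Z)+\sum_{e\in A}Y_e(B\cup A_{<e}\cup Z_{>e})$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), expand $\Delta(A\cup Z)$ once in the given order and once with $A$ first. The right side of the identity is non-decreasing in $A$. For (b), start from $B\cup Z$ and follow the order, inserting the elements of $A$ and deleting those of $Z$. Deleting $e$ lowers $\Delta$ by at least $Y_e(B\cup A_{<e})$, and the final value of $\Delta$ is non-negative.
\end{proof}

\section{Algorithms for Nearly Tight Instances}

Fix $\kappa=10^{-4}$. The constants in $O(\cdot)$ in this section are absolute. Both algorithms have a small parameter $\eta$, and we assume that $\eps$ is sufficiently small in terms of $\eta$.

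Both algorithms use a hidden sample $R=R_T(\eta)$ and \emph{bonuses} $\beta_t\ge0$. The first time that a tail $t$ is unblocked with score at least $\theta-\beta_t$, it is \emph{offered}. We then look up whether $t\in R$, and we pick $t$ at once if $t\in R$ or if its score is at least $\theta$. Let $T^0$ be the set of tails that are never offered. We use three facts.
\begin{itemize}
\item Whether and when $t$ is offered is independent of the event $t\in R$.
\item Given the history of the run, $R\cap T^0$ is a sample of rate $\eta$ from $T^0$.
\item If $t\in T^0$ always has score at least $s$, then $b_t\ge s+\beta_t$.
\end{itemize}

\subsection{The Greedy Algorithm with Lookahead}\label{sec:look}

\begin{quote}
\textsc{Lookahead}$(\eta)$. Let $\lambda=(1-\kappa+2\eta^2)d+\kappa d'$ and $\beta_t=2\eta\lambda_t$. Let $U$ be the current set of unblocked tails, and let $Q=R_T(1)$. Run the threshold process with offers, using the scores
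\[
w_e-\lambda_e-(1-\kappa+\eta^2)Y_e(S)-\kappa\,\E_QY_e(S\cup(Q\cap U)).
\]
\end{quote}
We say that it \emph{fails} if its output satisfies $\E f(S)\le p-2+\eta^2$. For the final set $S$, let $C=S\cup R$. For $e,h\notin S$, define
\[
\ell_e=(1-\kappa+\eta^2)\bar Y_e(C)+\kappa\,\E_Q\bar Y_e(C\cup Q),\qquad \sigma_h=b_h-(w_h-\lambda_h-\ell_h).
\]
At every time $\theta>b_h$, the score of $h$ is below $\theta$. Hence
\begin{equation}\label{eq:slack}
(1-\kappa+\eta^2)\big[\bar Y_h(C)-Y_h(S_\theta)\big]
+\kappa\,\E_Q\big[\bar Y_h(C\cup Q)-Y_h(S_\theta\cup(Q\cap U_\theta))\big]\le\sigma_h+\theta-b_h .
\end{equation}
Both brackets are non-negative, so $\sigma_h\ge0$. Put $\rho=1-1/(\eta^2p)$ and $\hat b_h=b_h/\rho$.

\begin{lemma}\label{lem:account}
If \textsc{Lookahead}$(\eta)$ fails, then
\[
\E\big[d(S)+\Delta(S)+\av{(w-b)^+}\big]=O(1),\qquad
\E\sum_{h\notin S}\zeta_h(\sigma_h+\hat b_h-b_h)=O(\eta^2).
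\]
\end{lemma}
\begin{proof}
Consider the potential $(1-\kappa)\Delta(S)+\kappa\,\E_Q\Delta(S\cup(Q\cap U))$, and empty $U$ at the end of the run. The potential starts at $o(1)$ by Lemma~\ref{lem:price}, and it ends at $\Delta(S)$. Picking $e$ raises it by at most $(1-\kappa)Y_e(S)+\kappa\E_QY_e(S\cup(Q\cap U))$. When an unpicked tail $t$ leaves $U$, with current solution $S^t$, the potential drops by at least $\kappa\zeta_tY_t(S^t)$. Summing over the picks and using~\eqref{eq:greedy}, we get
\begin{equation}\label{eq:value1}
f(S)\ge\av b+\kappa\sum_{t\notin S}\zeta_tY_t(S^t)+\lambda(S)+\eta^2\Delta(S)-\beta(R)-o(1).
\end{equation}

For $e\in S$ we use $b_e\ge0$, and for $h\notin S$ we use the definition of $\sigma_h$. For $t\notin S$, the score just before $t$ leaves $U$ gives
\[
b_t+\kappa Y_t(S^t)\ge w_t-\lambda_t-(\ell_t-\kappa Y_t(C))+\beta_t\mathbf 1[t\in T^0].
\]
So the first two terms of~\eqref{eq:value1} total at least
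\[
\av w-\av\lambda+\av\beta_{T^0}+\sum_{h\notin S}\zeta_h\sigma_h
-\Big[\av w_S+\sum_{h\notin S}\zeta_h\ell_h+\sum_{t\notin S}\zeta_t(\ell_t-\kappa Y_t(C))\Big].
\]
To bound the bracket, add three instances of~\eqref{eq:fresh}. Take the one for $C$ with weight $1-2\kappa+\eta^2$, the one for $C\cup Q$ with weight $\kappa$, and the head version for $C$ with weight $\kappa$. All inclusion probabilities are $O(1/p)$. Given the history, the expected bracket is therefore at most
\[
\lambda(S)-\tfrac12\eta^2d(S)+\av\beta_{T^0}+\kappa+o(1).
\]
Since $\av\lambda\le2-\kappa+O(\eta^2)$ and $\E\beta(R)=O(\eta^2)$, we conclude that
\[
\E f(S)\ge p-2-O(\eta^2)+\tfrac12\eta^2\,\E[d(S)+\Delta(S)]+\E\sum_{h\notin S}\zeta_h\sigma_h .
\]
Failure now gives the bounds on $d(S)$, $\Delta(S)$ and $\sigma$. The bound on $(w-b)^+$ follows from~\eqref{eq:fresh}, because $w_e-b_e\le\lambda_e+\ell_e$ for $e\notin S$. Finally, $\hat b_h-b_h\le2(w_h+\sigma_h)/(\eta^2p)$, and $\av w_H\le\eps p$.
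\end{proof}

In particular, $\E\av d_S\le\E d(S)/p=o(1)$. Put $K_1=\eta^{-2}$ and $K_2=\eta^{-4}$, and define the non-increasing function
\[
\psi_h(\theta)=\E Y_h\big(R_H(K_1)\cup\{t\in R_T(\eta):w_t>\theta\}\big).
\]
The samples in this definition are independent of the run. We first show that a fresh sample of the tails that precede a head does almost no damage to it.

\begin{lemma}\label{lem:early}
If \textsc{Lookahead}$(\eta)$ fails, then $\E\sum_{h\notin S}\zeta_h\psi_h(\hat b_h)=O(\eta^3)$.
\end{lemma}
\begin{proof}
Write $Q=Q^1\cup Q^2$, with both parts of rate $1/2$. Let $Z^0=R_H(K_1)$, $Z=R_H(K_2)\setminus(S\cup Z^0)$ and $A=S\cup Z^0\cup Q$. Put $S\cup Z^0\cup Q^1$ first. Order the rest of $A\cup Z$ by increasing $b_e$, with tails first in ties.

For $h\in Z$ and $\theta$ just above $b_h$, the set $A_{<h}$ contains $S_\theta\cup(Q\cap U_\theta)$. The second bracket of~\eqref{eq:slack} and Lemma~\ref{lem:account} then give $\E\Xi(A)=O(K_2\eta^2)$. Adding first $Q$ and then $Z^0$ to $S$, we get $\E\Delta(A)=O(K_1)$ from~\eqref{eq:sandwich} and~\eqref{eq:fresh}. In Lemma~\ref{lem:order}(a), keep only the terms from $Q^2\setminus(S\cup Q^1)$. This gives
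\[
\E\sum_{t\notin S}\zeta_tY_t\big(Z^0\cup Q^1\cup\{h\in Z:b_h<b_t\}\big)=O(K_2\eta^2).
\]

Let $T^\times$ consist of the tails in $S$ and the tails with $b_t<\rho w_t$. The latter satisfy $w_t/p\le\eta^2(w_t-b_t)$. Lemma~\ref{lem:account} and $\av{d-w/p}_T\le3\eps$ give $\E\av d_{T^\times}=O(\eta^2)$. We bound the damage to these tails by Lemma~\ref{lem:price} with $x=K_1+K_2$, and obtain
\begin{equation}\label{eq:tails}
\E\sum_t\zeta_tY_t\big(Z^0\cup Q^1\cup\{h\in Z:\hat b_h<w_t\}\big)=O(K_2\eta^2).
\end{equation}

Now apply Lemma~\ref{lem:order}(b) with $B=Z^0$, the same $Z$, and a subsample of $Q^1$ of rate $\eta$ in the role of $A$. Order by decreasing key, where the keys are $w_t$ and $\hat b_h$, with heads first in ties. The left side has expectation at least $\frac12K_2\,\E\sum_{h\notin S}\zeta_h\psi_h(\hat b_h)$. By Lemma~\ref{lem:price} and~\eqref{eq:tails}, the right side has expectation $o(1)+O(K_2\eta^3)$.
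\end{proof}

On the other hand, almost all the damage done by the actual sample $R$ does come from these earlier tails. The two statements are compatible only if the damage is rare and large.

\begin{lemma}\label{lem:rare}
If \textsc{Lookahead}$(\eta)$ fails, then $\sum_h\zeta_h\E\min\{Y_h(R(\eta)),d_h\}=O(\eta^{3/2})$.
\end{lemma}
\begin{proof}
Let $Z^1=R_H(\eta)$ and $Z=R_H(K_1/2)\setminus(S\cup Z^1)$. Couple them inside $Z^0=R_H(K_1)$. Let $A=C\cup Z^1$ and $A'=R\cup Z^1$. Put $Z^1$ first, then the rest of $S$ in the order picked, and then $R\setminus S$. Insert each $h\in Z$ after $Z^1$ and the picks made at times above $\hat b_h$, and before the rest of $A$.

The first bracket of~\eqref{eq:slack}, with $\theta\downarrow\hat b_h$, gives $\E\Xi(A)=O(K_1\eta^2)=O(1)$. Also $\E\Delta(A)=O(1)$ by~\eqref{eq:sandwich} and~\eqref{eq:fresh}. Thus $\E\Xi(A')=O(1)$ by Lemma~\ref{lem:order}(a). Every term of $\Xi(A')$ is non-negative, so
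\[
\E\sum_{h\notin S}\zeta_h\Big[Y_h(A')-Y_h\big(Z^0\cup\{t\in R:w_t>\hat b_h\}\big)\Big]^+=O(\eta^2).
\]

The set $A'$ has the law of $R(\eta)$. Let $\tau_h$ be the least $\theta\ge0$ with $\psi_h(\theta)\le\eta^{3/2}d_h$, or $\infty$ if there is none. We split $\E\sum_h\zeta_h\min\{Y_h(A'),d_h\}$ into three parts. Heads in $S$ contribute $o(1)$. Heads outside $S$ with $\hat b_h<\tau_h$ have $d_h\le\eta^{-3/2}\psi_h(\hat b_h)$, so they contribute $O(\eta^{3/2})$ by Lemma~\ref{lem:early}. By the last display, the other heads contribute at most $O(\eta^2)+\sum_{h:\tau_h<\infty}\zeta_h\psi_h(\tau_h)=O(\eta^{3/2})$.
\end{proof}

\subsection{The Conflict Graph}\label{sec:graph}

Consider a bipartite graph between heads and tails with positive edge weights $M_{ht}=M_{th}$, taken to be zero on non-edges. Write $N(e)$ for the neighbors of $e$, and $\deg_e=\sum_{e'}\zeta_{e'}M_{ee'}$. The \emph{mass} of an edge is $\zeta_h\zeta_tM_{ht}$.

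\begin{definition}
The graph is a \emph{$\gamma$-conflict graph} if every edge satisfies
\[
d_h/\gamma^2\le M_{ht}\le\min\{Y_h(\{t\}),Y_t(\{h\})\},\qquad \deg_h\le d_h .
\]
It is \emph{tied} if every edge also satisfies
\[
w_h-\gamma M_{ht}\le w_t\le w_h-(1-2\kappa)d_h,\qquad M_{ht}\le2w_h,\qquad d_t+\deg_t\le\gamma d_h .
\]
\end{definition}

In a conflict graph, $\zeta(N(h))\le\gamma^2$. For small $\gamma$, the events that exactly one neighbor of $h$ is sampled show that
\begin{equation}\label{eq:single}
\E Y_h(R_B(x))\ge\frac x2\sum_{t\in B}\zeta_tM_{ht}\qquad(B\subseteq T,\ x\le1).
\end{equation}

\begin{lemma}\label{lem:graph}
If \textsc{Lookahead}$(\eta)$ fails, then one of the $4\eta$-models of Lemma~\ref{lem:rebase} has an $\eta^{1/16}$-conflict graph of mass $1-O(\eta^{1/8})$.
\end{lemma}
\begin{proof}
For $x\in[\eta/2,\eta]$ and $y\in[\eta/4,\eta/2]$, let $B=R_H(x)\cup R_T(y)$ and $X_h=Y_h(B)$. We have $\E X_h\ge\E Y_h(R(y))$, and (M3) at $R_T(y)$ gives $\sum_h\zeta_h\E X_h\le y+o(1)$. By Lemma~\ref{lem:price},
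\begin{equation}\label{eq:means}
\sum_h\zeta_h|\E X_h-yd_h|=o(1),\qquad \Phi(x,y):=\sum_h\zeta_h\E X_h=y+o(1).
\end{equation}
For a function $\phi$ of $B$, write $\partial_e\phi=\phi(B+e)-\phi(B-e)$. Put
\[
\bar M_{he}=\E\,\partial_eX_h\ge0,\qquad V_T=\sum_{h,t}\zeta_h\zeta_t\bar M_{ht},\qquad V_H=\sum_{h,h'}\zeta_h\zeta_{h'}\bar M_{hh'}.
\]
Up to factors $1+O(1/p)$, the quantities $V_H$ and $V_T$ are the partial derivatives of $\Phi$ in $x$ and $y$. By averaging over the rectangle, we may fix $(x,y)$ with $V_T+8V_H\le1+o(1)$.

Let $L=\eta^{-1/8}$ and $\phi_h=\sqrt{X_h+Ld_h}-\sqrt{Ld_h}$. If $X_h\ge L^3d_h$, then $\phi_h^2\ge(1-2/L)X_h$. Therefore
\[
\E\phi_h^2\ge(1-2/L)\E X_h-L^3\,\E\min\{X_h,d_h\}.
\]
Also $(\E\phi_h)^2\le\min\{\E X_h,(\E X_h)^2/(4Ld_h)\}\le y^2d_h/L+2|\E X_h-yd_h|$. By Lemma~\ref{lem:rare} and~\eqref{eq:means},
\begin{equation}\label{eq:var}
\sum_h\zeta_h(yd_h-\Var\,\phi_h)^+=O(\eta/L).
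\end{equation}

Let $q_e=\Pr[e\in B]$. We use the Fourier expansion on a product space~\cite[Chapter 8]{OD}. For every $\phi$ it gives numbers $W_k\ge0$ with
\[
\Var\,\phi=\sum_{k\ge1}W_k,\qquad \sum_eq_e(1-q_e)\E(\partial_e\phi)^2=\sum_{k\ge1}kW_k,\qquad \sum_eq_e(1-q_e)(\E\partial_e\phi)^2=W_1 .
\]
In particular, $2\Var\,\phi\le W_1+\sum_kkW_k$. Call a pair $he$ \emph{light} if $\bar M_{he}<2Ld_h$. Let $J_h=\sum_eq_e\bar M_{he}$, and let $J'_h$ be the part of this sum coming from light pairs. We always have $(\partial_e\phi_h)^2\le\partial_eX_h$. For light pairs we also have $(\E\partial_e\phi_h)^2\le\bar M_{he}^2/(4Ld_h)\le\bar M_{he}/2$. It follows that
\[
\Var\,\phi_h\le J_h-J_h'/4 .
\]
Since $x\le4y$, we have $\av J_H\le y(V_T+4V_H)+o(1)\le y(1-4V_H)+o(1)$. Comparing with~\eqref{eq:var} and $\av d_H\ge1-o(1)$ gives
\[
V_H=O(1/L),\qquad \av{J'}_H=O(\eta/L),\qquad \av{|J-yd|}_H=O(\eta/L).
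\]

Keep the head--tail pairs that are not light, with weights $\bar M$. By the last display, their degrees satisfy $\av{|\deg-d|}_H=O(1/L)$. Delete the heads with $\deg_h>\frac32d_h$. Multiply the weights at every other head by $(1-4/p)\min\{1,d_h/\deg_h\}$. The resulting weights satisfy $M_{ht}\ge Ld_h$ and $\deg_h\le d_h$, and their mass is $1-O(1/L)$. In the model with function $\E g(\,\cdot\cup B)$, the differences $Y_h(\{t\})-Y_h(\emptyset)$ and $Y_t(\{h\})-Y_t(\emptyset)$ both equal $(1-q_h)(1-q_t)\bar M_{ht}\ge M_{ht}$.
\end{proof}

We now run \textsc{Lookahead} a second time, on the new model.

\begin{lemma}\label{lem:tied}
Suppose an $\eps$-model has a $\gamma$-conflict graph, where $\gamma$ is small and $\eps$ is sufficiently small in terms of $\gamma$. If \textsc{Lookahead}$(\gamma)$ fails, then deleting edges of mass $O(\gamma)$ leaves a tied graph.
\end{lemma}
\begin{proof}
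We bound the mass of the edges violating each condition. Call $h$ \emph{regular} if, with probability at least $1/2$, we have
\[
h\notin S,\qquad b_h\ge w_h-d_h/\gamma,\qquad \hat b_h\le w_h-(1-2\kappa)d_h .
\]
If $h\notin S$ and the last inequality fails, then $\sigma_h+\hat b_h-b_h\ge\kappa d_h$. By Lemma~\ref{lem:account} and Markov's inequality, the sum of $\zeta_hd_h$ over irregular heads is $O(\gamma)$. So we may restrict attention to regular heads.

For a regular head, $\psi_h(w_h-(1-2\kappa)d_h)\le2\,\E[\mathbf 1[h\notin S]\,\psi_h(\hat b_h)]$. By~\eqref{eq:single} and Lemma~\ref{lem:early}, the edges with $w_t>w_h-(1-2\kappa)d_h$ have mass $O(\gamma^2)$.

Next consider an edge with $w_t<w_h-\gamma M_{ht}$ or $M_{ht}>2w_h$. We claim that, conditioned on $t\in R$, with probability at least $1/2$ we have $h\notin S$ and $w_h-b_h\le M_{ht}/2$. In the first case, the event that $h\notin S$ and $b_h\ge w_h-d_h/\gamma$ is decided before $t$ can be offered. In the second case, $h$ has negative score once $t$ is picked. So if $t\in R$, then $h$ can be picked only before $t$ is offered, and $\Pr[h\in S\mid t\in R]\le\Pr[h\in S]\le1/2$. This proves the claim.

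Hence, with probability at least $\gamma\zeta_t/3$, the claimed event holds and $N(h)\cap R=\{t\}$. In that case $\sigma_h\ge Y_h(R)-(w_h-b_h)\ge M_{ht}/2$. For a fixed $h$ these events are disjoint. By Lemma~\ref{lem:account}, such edges have mass $O(\gamma)$.

It remains to treat the last condition. By (M1), the edges at heads with $w_h/p>\gamma^2d_h$ have mass at most $\eps/\gamma^2$. Let $B=\{t:d_t+\deg_t>w_t/(\gamma p)\}$. Then $\av w_B/p=O(\gamma)$, and so $\av d_B=O(\gamma)$. By~\eqref{eq:single} and (M3) at $R_B(1)$, the edges at $B$ have mass $O(\gamma)$. Every remaining edge has $d_t+\deg_t\le w_t/(\gamma p)\le w_h/(\gamma p)\le\gamma d_h$.
\end{proof}

\subsection{The Greedy Algorithm with Delayed Swaps}\label{sec:swap}

Suppose we have a tied $\gamma$-conflict graph of mass $1-O(\gamma)$, in a model with $\eps\le\gamma$. Put $\delta=\sqrt\gamma$. We assume that $\eta^2\le\kappa$ and that $\delta$ is sufficiently small compared with $\eta^2$. The definitions give
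\begin{equation}\label{eq:facts}
\av{d-\deg}_H=O(\gamma),\qquad \zeta(N(e))\le\gamma^2,\qquad \sum_h\frac{\zeta_hM_{ht}}{d_h}\le\gamma,\qquad M_{ht}\le3w_t .
\end{equation}
Call an edge $ht$ \emph{upper} if $\sum_{t':M_{ht'}\le M_{ht}}\zeta_{t'}M_{ht'}\ge d_h/2$. The other edges contribute less than $d_h/2$ to $\deg_h$. So the upper edges have mass at least $\frac12-O(\gamma)$.

Each upper edge has a \emph{window} $[w_h-M_{ht}/8,\ w_h-M_{ht}/16]$ of positive times. It also has an independent Poisson clock, which rings at rate $16\zeta_h/d_h$ during the window. A tail is \emph{armed} once it has been offered and found in $R$. We look only at the clocks of armed tails, and only up to the present time.

In this subsection, $C$ is the set of elements that have been in $S$ so far. An upper edge $ht$ is \emph{live} if the time is in its window, $t$ is armed, no clock at $t$ has rung before, and $N(h)\cap C=\{t\}$. At most one edge at each head is ever live.

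The scores must allow for future swaps. Let
\[
\mu_h=2\eta\zeta_h+\zeta_hM_{ht}/d_h,
\]
where $t$ is the first armed neighbor of $h$; the second term is absent while there is none. Let $\Pi$ be the sample containing each head $h$ with probability $1-\rme^{-\mu_h}\le2\gamma$. A tail $t$ is \emph{crowded} if $\mu(N(t))>\delta$. Put $\Pi^t=\Pi\setminus N(t)$ for uncrowded tails, and $\Pi^e=\Pi$ for all other elements.

\begin{quote}
\textsc{Delayed-Swap}$(\eta)$. Let $\lambda=(1+\eta^2)d$, $a=w-\lambda$ and $\beta_t=4\eta\deg_t$. Run the threshold process with offers, using the scores $a_e-\ell_e$, where now
\[
\ell_e=\E_\Pi Y_e(C\cup\Pi^e)+\sum_{h\in N(e)\cap H}\mu_hd_h .
\]
When the clock of a live edge $ht$ rings and $h$ is unblocked, replace $S$ by $S+h-t$.
\end{quote}

The solution stays independent, and each $\ell_e$ only increases. Let $\ell_e^*$ be the final value of $\ell_e$ if $e$ never enters $C$, and let $\ell^*_e=w_e$ otherwise. Put $x_e=b_e-(a_e-\ell_e^*)$. Then $x_e$ is at least the length of the set of times above $a_e-\ell_e^*$ at which $e$ is blocked.

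Let $P$ be the set of heads that are swapped in. Let $\Gamma$ be the sum, over all picks $e$, of the second term of $\ell_e$ at the moment of the pick. Using final values, put $k_t=\sum_h\mu_hM_{ht}$ and $\Theta=\sum_{t\text{ crowded}}\zeta_tk_t$.

\begin{lemma}\label{lem:swap}
We have $\E\Theta=O(\delta)$ and $\E\av{\ell^*}\le(1+O(\delta))\E d(C)+O(\delta)$. Moreover,
\[
\E f(S)\ge p-2-O(\eta^2)+\E\big[\tfrac12\eta^2d(C)+\Gamma+\av x-3\kappa\,d(P)\big].
\]
\end{lemma}
\begin{proof}
Let $\bar\mu_h=2\eta\zeta_h+\sum_{t\in R}\zeta_hM_{ht}/d_h\ge\mu_h$, so that $\E\bar\mu_h\le4\eta\zeta_h$. Fix a tail $t'$. By~\eqref{eq:facts}, $\bar\mu(N(t'))$ has mean at most $\gamma$, and each member of $R$ contributes at most $\gamma$ to it. Independence gives $\E[\bar\mu_h\,\bar\mu(N(t'))]\le2\gamma\,\E\bar\mu_h$. The indicator that $t'$ is crowded is at most $\bar\mu(N(t'))/\delta$, so $\E\Theta=O(\gamma/\delta)=O(\delta)$.

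Now consider the final state and an uncrowded tail $t$. The events that $\Pi$ contains no neighbor of $t$, or exactly one, give
\[
\E_\Pi Y_t(C\cup\Pi)\ge(1-\delta)\big(\E_\Pi Y_t(C\cup\Pi^t)+k_t\big).
\]
If $t\in C$, we use $k_t\le3\delta w_t$ instead. The second terms of the $\ell_e$ contribute at most $\gamma^2\sum_h\mu_hd_h$ to $\av{\ell^*}$. Applying~\eqref{eq:fresh} to $C\cup\Pi$, we get
\[
\av{\ell^*}+\av k_T-\Theta\le(1+O(\delta))\Big(\eps+d(C)+\sum_h\mu_hd_h\Big).
\]
Here $\av k_T=\sum_h\mu_h\deg_h$, and $\E\sum_h\mu_h(d_h-\deg_h)=O(\gamma)$. This proves the bound on $\E\av{\ell^*}$.

We next claim that, given the history up to any moment, the set of heads swapped in later is stochastically dominated by the current $\Pi$. The future rings at armed tails are covered by the second term of $\mu_h$. A tail $t$ not yet offered lies in $R$ exactly when a Poisson variable of mean $\eta\nu_t$ is positive. Give each point counted by this variable its own copy of the clocks at $t$, and record the head whose clock rings first, if any. By Poisson thinning, the numbers of records of the heads are independent Poisson variables. The mean for $h$ is at most $\sum_t\eta\nu_t\zeta_hM_{ht}/d_h\le2\eta\zeta_h$. This proves the claim. At the start of the run, it gives $\E\Delta(P)\le\E\Delta(R_H(2\eta))=O(\eps)$.

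Expand $\Delta(S)$ with $P$ first, followed by the surviving picks in order. If a pick $e$ survives, no neighbor of $e$ is swapped in after it. Its term is therefore at most $Y_e(C'\cup(P'\setminus N(e)))$, where $C'$ is the set $C$ just before the pick and $P'$ is the set of heads swapped in later. We sum this bound over all picks. A head exchanged for $e$ itself lies in $N(e)$, so the claim bounds each conditional expectation by the first term of $\ell_e$.

Each swap raises $w(S)$ by $w_h-w_t\ge\lambda_h-3\kappa d_h$. Together with~\eqref{eq:greedy}, this yields
\[
\E f(S)\ge\E\big[\av b+\lambda(C)+\Gamma-\beta(R)-3\kappa\,d(P)\big]-O(\eps).
\]
To finish, substitute $\av b=\av w-\av\lambda-\av{\ell^*}+\av x$, and use $\av\lambda\le2+O(\eta^2)$ and $\E\beta(R)=O(\eta^2)$.
\end{proof}

\begin{theorem}\label{thm:swap}
For a sufficiently small absolute constant $\eta$ and all sufficiently small $\gamma$, \textsc{Delayed-Swap}$(\eta)$ has expected value at least $p-2+\eta/1000$.
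\end{theorem}
\begin{proof}
Write $\mathrm{err}$ for any quantity that is $O(\delta)(1+\E d(C))$.

\emph{Swaps give a gain.} Consider a swap on $ht$ and a tail $t'\ne t$ with $0<M':=M_{ht'}\le M_{ht}$. Since the edge $ht$ is live, $t'\notin C$ at this moment. Call the swap \emph{good} for $t'$ if $\ell_{t'}\le M'/64$ just before it, and \emph{bad} otherwise.

The swap occurs at a time at most $w_h-M'/16$, whereas $a_{t'}\ge w_h-2\gamma M'$. So if the swap is good, $t'$ was blocked throughout the earlier interval
\[
[a_{t'}-M'/32,\ a_{t'}-M'/64].
\]
After the swap $\ell_{t'}\ge M'$, so $\ell^*_{t'}\ge M'/3$ and the interval counts toward $x_{t'}$. A later good swap for $t'$ has edge weight at least $64M'$ to $t'$. The intervals are therefore disjoint, and $x_{t'}\ge\frac1{64}\sum_{\text{good}}M_{ht'}$.

A bad swap has $M'\le64\min\{\ell_{t'},w_{t'}\}$. This condition is determined before the clock rings, and it implies $M'\le64\ell^*_{t'}$. The rate at which $h$ is swapped in integrates to at most the final $\mu_h$. Hence
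\[
\E\sum_{\text{bad}}\zeta_{t'}M_{ht'}\le\E\sum_{t',h}\zeta_{t'}\mu_hM_{ht'}\,\mathbf 1[M_{ht'}\le64\ell^*_{t'}]\le\E\big[\Theta+64\delta\av{\ell^*}\big]=\mathrm{err}.
\]
Swaps use upper edges, and the omitted term $t'=t$ is $\zeta_tM_{ht}\le3w_t/p\le3\gamma d_h$. It follows that
\[
\E\av x_T\ge\tfrac1{64}\big(\tfrac12-3\gamma\big)\E d(P)-\mathrm{err}.
\]
We also have $x_t\ge\beta_t$ for $t\in T^0$. Averaging the two bounds, and recalling that $\kappa=10^{-4}$, we get
\begin{equation}\label{eq:tailgain}
\E\big[\av x_T-3\kappa\,d(P)\big]\ge\E\big[\tfrac12\av\beta_{T^0}+\tfrac1{300}d(P)\big]-\mathrm{err}.
\end{equation}

\emph{Live edges give a gain.} Let $\mathcal L=\sum_{ht}\zeta_h\cdot(\text{length of time for which $ht$ is live})$. While $ht$ is live and $h$ is unblocked, $d(P)$ grows at expected rate $16\zeta_h$. While $ht$ is live and $h$ is blocked, the time counts toward $x_h$, because $\ell_h^*\ge\min\{M_{ht},w_h\}\ge M_{ht}/2$. Thus
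\begin{equation}\label{eq:headgain}
\E\big[\av x_H+\tfrac1{300}d(P)\big]\ge\E\mathcal L/20 .
\end{equation}

\emph{Many edges are live.} Give each upper edge with $t\in R$ the credit $\zeta_hM_{ht}$. The expected total credit is at least $\eta/2-O(\gamma)$. An edge that is live throughout its window contributes $1/16$ of its credit to $\mathcal L$. There are four ways in which this can fail.
\begin{enumerate}
\item A clock at $t$ rings. This has probability at most $\gamma$, so it costs $O(\gamma)$.
\item The tail $t$ is never offered. This costs at most $2\eta\,\E\av\deg_{T^0}=\frac12\E\av\beta_{T^0}$.
\item The tail $t$ is offered after the window has opened. This event is independent of $t\in R$, and it implies $\ell_t^*\ge M_{ht}/32$. Indeed, otherwise $t$ is never picked, although its score at the offer exceeds the time. By Markov's inequality, the cost is at most $64\eta\sum_t\zeta_t\zeta(N(t))\E\ell_t^*=\mathrm{err}$.
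\item The tail $t$ is armed, and another neighbor $e$ of $h$ is picked. Charge the credit to the pair $(e,h)$ for the first such $e$. Tails not yet offered when $e$ is picked charge at most $2\eta\zeta_hd_h$ in expectation. Any other tail that charges this pair is the first armed neighbor of $h$. The expected charge is thus at most the current $\mu_hd_h$, and the total cost is at most $\E\Gamma$.
\end{enumerate}
So $16\,\E\mathcal L\ge\eta/2-\E[\Gamma+\frac12\av\beta_{T^0}]-\mathrm{err}$. With~\eqref{eq:tailgain} and~\eqref{eq:headgain}, this gives
\[
\E\big[\Gamma+\av x-3\kappa\,d(P)\big]\ge\eta/640-\mathrm{err}.
\]
In Lemma~\ref{lem:swap}, the terms of order $\eta^2$ absorb $\mathrm{err}$. Hence $\E f(S)\ge p-2+\eta/640-O(\eta^2)$.
\end{proof}

\section{Finding the Guess and the Prices}\label{sec:search}

It remains to enforce the inequalities we have assumed. We use the following form of online gradient descent~\cite{Zin}.

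\begin{lemma}\label{lem:ogd}
Let $\mathcal K$ be a closed convex set of diameter at most $D$, and let $y_1\in\mathcal K$. Suppose that $F_i$ is affine, with gradient of norm at most $G$, and that $F_i(y_i)\le-\xi$. Let $y_{i+1}$ be the projection of $y_i+(\xi/G^2)\nabla F_i$ onto $\mathcal K$. After $k\ge2D^2G^2/\xi^2$ such steps, $\frac1k\sum_iF_i(y)\le-\xi/4$ for all $y\in\mathcal K$.
\end{lemma}
\begin{proof}
We have $|y_{i+1}-y|^2\le|y_i-y|^2-(2\xi/G^2)(F_i(y)+\xi)+\xi^2/G^2$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Constants.} First fix $\eta$ and $\gamma$ for Theorem~\ref{thm:swap}. Next choose $\eta_0\le\gamma^{16}$ so small that Lemma~\ref{lem:tied} applies to $4\eta_0$-models. Then choose $\eps$ sufficiently small for Lemma~\ref{lem:graph} with parameter $\eta_0$. Finally, choose $u$, $c_0$ and $p_0$ so that Lemma~\ref{lem:model} gives an $\eps$-model. Put $c_1=\min\{c_0,\eta_0^2,\gamma^2,\eta/1000\}$.

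\emph{One attempt.} Given $z$ and admissible $\pi,\pi'$, do the following. Stop as soon as an algorithm has expected value at least $p-2+c_1$.
\begin{enumerate}
\item Run \textsc{Smooth-Greedy}.
\item Form the model of Lemma~\ref{lem:model}, and run \textsc{Lookahead}$(\eta_0)$.
\item Form the model and graph of Lemma~\ref{lem:graph}, and run \textsc{Lookahead}$(\gamma)$ on this model.
\item Delete the edges that violate the conditions for a tied graph, and run \textsc{Delayed-Swap}$(\eta)$.
\end{enumerate}
We have shown that the attempt succeeds unless one of the inequalities we invoked is false. These are~\eqref{eq:greedy} in expectation for the four runs, the inequalities~\eqref{eq:valid}, and the instances of~\eqref{eq:B1} and~\eqref{eq:B2} behind our uses of (M3).

All of them can be tested. We applied (M3) to three kinds of random sets:
\begin{itemize}
\item samples $R_H(x)\cup R_T(y)\cup R_B(s)$, where $B$ is the explicit set in Lemma~\ref{lem:price} or Lemma~\ref{lem:tied};
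\item the final set $S$ or $C$ of \textsc{Lookahead}, together with such a sample;
\item the set $C\cup\Pi$ at the end of \textsc{Delayed-Swap}.
\end{itemize}
For the second model we add the sample of Lemma~\ref{lem:rebase} to each of these. Every such set can be sampled in polynomial time.

\emph{Precision.} All values are bounded by $\mathrm{poly}(n)$, and expectations over samples are $\mathrm{poly}(n)$-Lipschitz in the rates. We may therefore truncate integrals against $\rme^{-x}$ at $O(\log n)$ and restrict rates to a grid of polynomial size. This leaves polynomially many tests, and polynomially many choices of $(x,y)$ in Lemma~\ref{lem:graph}.

By Hoeffding's inequality, all expectations can be estimated with high probability to any inverse-polynomial accuracy. We use fresh randomness for these estimates, round $w$ up, and round $M$ down. All prices are at least $u/n$, so the errors are also negligible relative to the prices. We ignore violations smaller than $\xi=n^{-K}$, for a large absolute constant $K$, and estimate to a much finer accuracy than $\xi$. As $n\ge p_0$, the total effect is absorbed by the error terms above.

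\emph{The search.} Keep $z$ fixed. Whenever an attempt finds a violation of~\eqref{eq:B1}, update $\pi$ by Lemma~\ref{lem:ogd}. Do the same with $\pi'$ for~\eqref{eq:B2}. After polynomially many updates of one vector, the uniform mixture of the offending random sets violates its inequality for every admissible vector, by $\Omega(\xi)$. Lemma~\ref{lem:model}(b) then gives a valid inequality violated by $z$.

So for each $z$, in polynomial time we either succeed or find a valid inequality that $z$ violates by $\Omega(\xi)$. In the latter case, update $z$ within $[0,1]^\Omega$ by Lemma~\ref{lem:ogd}, and restart the search for $\pi,\pi'$. The indicator of $C^*$ satisfies every average of valid inequalities. Hence $z$ is updated only polynomially many times, and some attempt succeeds.

Repeating the successful algorithm and keeping its best output gives value at least $p-2+c_1/2$ with high probability. We do this for each candidate scaling of $f$, within the same polynomial time bound, and return the best set found. The ratio is at most
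\[
\frac{p^2+1}{p-2+c_1/2}=p+2-\frac{c_1}2+O(1/p).
\]
After increasing $p_0$, this is at most $p+2-c$ with $c=c_1/4$.
\end{proof}

\end{document}
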